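# Iterative approximation of the split common fixed point problem without uniform asymptotic regularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ezeora and Bazuaye proved weak convergence of a Mann-type algorithm for the split common fixed point problem of a Lipschitz strictly pseudo-nonspreading map and an asymptotically nonexpansive semigroup in real Hilbert spaces. They assumed that the semigroup is asymptotically regular uniformly on bounded sets. We show that no uniformity is needed. For a solvable problem, and under their conditions on the parameters, the same algorithm converges weakly as soon as each individual orbit is asymptotically regular in an averaged sense, which we call mean regularity. The second map may be any demicontractive map $T$ with $I-T$ demiclosed at zero. For semigroups with relatively compact orbits, and for linear semigroups with an infinite dimensional fixed space, mean regularity is also necessary for convergence with all admissible data. An anchored variant with suitably slow anchor weights converges strongly for mean regular semigroups, without a compactness or summability assumption. The main tool is a demiclosedness principle in which the time varies along the sequence.

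## 1 Introduction

Let $H_1,H_2$ be real Hilbert spaces and let $A:H_1\to H_2$ be bounded and linear. Given nonempty closed convex sets $C\subset H_1$ and $Q\subset H_2$, the split feasibility problem of Censor and Elfving [1] asks for a point $p$ with

$$p\in C\quad\text{and}\quad Ap\in Q. \tag{1.1}$$

It models inverse problems with constraints on both the unknown and the measurements. Its standard solver is Byrne's $CQ$ algorithm [2],

$$x_{n+1}=P_C\big(x_n-\gamma A^*(I-P_Q)Ax_n\big). \tag{1.2}$$

When $C$ and $Q$ are fixed point sets, (1.1) is the split common fixed point problem of Censor and Segal [3]. Moudafi [4] treated it for demicontractive maps. Cholamjiak and Shehu [5] and Eslamian and Vahidi [6] took for $C$ the common fixed point set $F(\mathcal S)$ of a uniformly asymptotically regular semigroup $\mathcal S=\{S(t):t\ge0\}$. Our starting point is the following theorem, whose terms are defined in Section 2.

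**Theorem 1.1** (Ezeora and Bazuaye [7, Theorem 3.1]). *Let $A\ne0$. Let $\mathcal S$ be a strongly continuous, uniformly asymptotically regular, asymptotically nonexpansive semigroup on $H_1$ with Lipschitz constants $L(t)$. Let $T:H_2\to H_2$ be Lipschitz and $\lambda$-strictly pseudo-nonspreading, and suppose that $\mathcal D=\{p\in F(\mathcal S):Ap\in F(T)\}$ is nonempty. From $x_1\in H_1$, iterate*

$$u_n=x_n+\gamma A^*(T-I)Ax_n,\qquad x_{n+1}=(1-\beta)u_n+\beta S(t_n)u_n, \tag{1.3}$$

*where $\beta\in(0,1)$, $0<t_n\to\infty$, $\sum(L(t_n)^2-1)<\infty$ and $0<\gamma<(1-\lambda)/(\|A\|^2\sup_nL(t_n))$. Then $\{x_n\}$ converges weakly to a point of $\mathcal D$. The convergence is strong if some $S(t_*)$ is semi-compact.*

Uniform asymptotic regularity is the customary hypothesis for methods that evaluate a semigroup at arbitrary times $t_n\to\infty$; see also [8, 9, 10]. Such methods yield $\|S(t_n)u_n-u_n\|\to0$. One then passes to a fixed time $s$ through

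$$\|S(s)u_n-u_n\|\le(1+L(s))\|S(t_n)u_n-u_n\|+\|S(t_n+s)u_n-S(t_n)u_n\| \tag{1.4}$$

and applies the demiclosedness of $I-S(s)$. Uniformity enters because the point $u_n$ in the last term moves.

The known ways of avoiding this hypothesis change the method. One can replace $S(t_n)$ by an integral mean of the semigroup, as Shioji and Takahashi [11] do. One can also restrict the times, as in the work of Suzuki [12] and, more recently, Kozlowski [13] and Gürbüz [14]. For (1.3) with arbitrary times some hypothesis is unavoidable, as a plane rotation sampled at multiples of its period shows.

The purpose of this paper is to keep the algorithm and the arbitrary times, and to determine how much regularity is needed. We introduce *mean regularity*, a condition on single orbits that is strictly weaker than even pointwise asymptotic regularity. For asymptotically nonexpansive semigroups with a common fixed point we prove the following.

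1. If $\mathcal S$ is mean regular, $y_n\rightharpoonup z$, $\inf h_n>0$ and $\|S(h_n)y_n-y_n\|\to0$, then $z\in F(\mathcal S)$ (Theorem 3.1). To our knowledge this is new even for nonexpansive, pointwise asymptotically regular semigroups. It cannot be obtained through (1.4), because $\|S(s)y_n-y_n\|$ need not tend to zero (Example 2.4).
2. The weak convergence in Theorem 1.1 holds for all mean regular semigroups, and Theorem 1.1 as a whole is a special case of Theorem 3.2. An anchored variant converges strongly without semi-compactness or summability (Theorem 3.5).
3. For semigroups with relatively compact orbits, and for linear semigroups with $\dim F(\mathcal S)=\infty$, the weak convergence in Theorem 1.1 holds for all admissible data *if and only if* the semigroup is mean regular (Theorem 4.1 and Corollary 4.2).

We also allow demicontractive maps and self-adaptive step sizes. These two extensions use known arguments from [4, 15]; compare also [7, Theorem 5.2].

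## 2 Preliminaries

Throughout, $H$ is a real Hilbert space, $\rightharpoonup$ denotes weak convergence, and $F(T)$ is the fixed point set of $T$.

**Definition 2.1.** Let $\lambda\in[0,1)$. A map $T:H\to H$ is

(i) *$\lambda$-strictly pseudo-nonspreading* if, for all $x,y$,
$$\|Tx-Ty\|^2\le\|x-y\|^2+\lambda\|(I-T)x-(I-T)y\|^2+2\langle x-Tx,y-Ty\rangle;$$

(ii) *firmly nonexpansive* if $\|Tx-Ty\|^2\le\|x-y\|^2-\|(I-T)x-(I-T)y\|^2$ for all $x,y$;

(iii) *$\lambda$-demicontractive* if $F(T)\neq\emptyset$ and $\|Tx-q\|^2\le\|x-q\|^2+\lambda\|x-Tx\|^2$ for all $x\in H$ and $q\in F(T)$, or equivalently
$$2\langle x-Tx,x-q\rangle\ge(1-\lambda)\|x-Tx\|^2; \tag{2.1}$$

(iv) *semi-compact* if every bounded sequence with $x_n-Tx_n\to0$ has a convergent subsequence.

The map $I-T$ is *demiclosed at zero* if $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $Tx=x$.

A firmly nonexpansive map is $1$-Lipschitz and $0$-strictly pseudo-nonspreading. The fixed point set of a demicontractive map is closed and convex, since it consists exactly of those $q$ that satisfy (2.1) for all $x$.

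**Definition 2.2.** An *asymptotically nonexpansive semigroup* on $H$ is a family $\mathcal S=\{S(t):t\ge0\}$ of self-maps with $S(0)=I$, $S(s+t)=S(s)S(t)$ and
$$\|S(t)x-S(t)y\|\le L(t)\|x-y\|,\qquad 1\le L(t)\le M<\infty,\qquad \lim_{t\to\infty}L(t)=1.$$
We write $F(\mathcal S)=\bigcap_tF(S(t))$. Continuity in $t$ is not required.

**Definition 2.3.** Such a semigroup is

(i) *asymptotically regular at $x$* if $\|S(t+s)x-S(t)x\|\to0$ as $t\to\infty$, for every $s>0$;

(ii) *uniformly asymptotically regular* if, for every $s>0$, this convergence holds uniformly for $x$ in bounded sets;

(iii) *mean regular at $x$* if, for every $s>0$,
$$\lim_{K\to\infty}\ \limsup_{h\to\infty}\ \limsup_{t\to\infty}\ \Big\|\frac1K\sum_{j=1}^K\big(S(t+jh+s)x-S(t+jh)x\big)\Big\|=0, \tag{2.2}$$
and *mean regular* if this holds at every $x\in H$;

(iv) *semi-compact at infinity* if every bounded sequence $\{y_n\}$ with $\|S(h_n)y_n-y_n\|\to0$ for some $h_n\to\infty$ has a convergent subsequence.

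Asymptotic regularity at $x$ implies mean regularity at $x$, since the innermost limit in (2.2) is then zero. By (1.4), a uniformly asymptotically regular semigroup with a semi-compact member is semi-compact at infinity.

**Example 2.4.** On $L^2(0,\infty)$ let $S(t)f=f(\cdot+t)$. All orbits tend to $0$, so $\mathcal S$ is asymptotically regular at every point. For $n\ge2$, the unit vectors $y_n=n^{-1/2}\sum_{j=1}^n\mathbf 1_{[jn,jn+1]}$ satisfy
$$\|S(n)y_n-y_n\|^2=2/n,\qquad\|S(1)y_n-y_n\|^2=2.$$
Thus the passage to a fixed time fails, and $\mathcal S$ is not uniformly asymptotically regular.

**Lemma 2.5.** *Let $\mathcal S$ be an asymptotically nonexpansive semigroup.*

(a) *If $f:[0,\infty)\to[0,\infty)$ satisfies $f(t+s)\le L(t)f(s)$ for all $s,t\geq 0$, then $\lim_{t\to\infty}f(t)=\inf f$. This applies to $f(t)=\|S(t)x-S(t)y\|$.*

(b) *If $S(t)x\to x$ as $t\to\infty$, then $x\in F(\mathcal S)$.*

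(c) *$F(\mathcal S)$ is closed and convex.*

(d) *$\|S(kh)y-y\|\le kM\|S(h)y-y\|$ for $k\in\mathbb N$. Hence, if $\inf h_n>0$ and $\|S(h_n)y_n-y_n\|\to0$, there are $h_n'\to\infty$ with $\|S(h_n')y_n-y_n\|\to0$.*

*Proof.* (a) We have $\limsup_tf(t)\le f(s)$ for every $s$.

(b) By continuity of the map $S(s)$, we have $S(s)x=\lim_tS(s+t)x=x$.

(c) Closedness is clear. If $p,q\in F(\mathcal S)$ and $x=\tau p+(1-\tau)q$ with $\tau\in[0,1]$, then
$$\begin{aligned}\|S(t)x-x\|^2&=\tau\|S(t)x-p\|^2+(1-\tau)\|S(t)x-q\|^2-\tau(1-\tau)\|p-q\|^2\\&\le(L(t)^2-1)\tau(1-\tau)\|p-q\|^2,\end{aligned}$$
and (b) applies.

(d) The inequality follows by telescoping. Take $h_n'=k_nh_n$ with $k_n\to\infty$ slowly enough. $\square$

The next lemma gives criteria for mean regularity. Put
$$\delta_x(h)=\lim_{t\to\infty}\|S(t+h)x-S(t)x\|.$$
Asymptotic regularity at $x$ means that $\delta_x\equiv0$.

**Lemma 2.6.** *An asymptotically nonexpansive semigroup is mean regular at $x$ in each of the following cases:*

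(a) *$\delta_x(h)$ has a finite limit as $h\to\infty$;*

(b) *every $S(t)$ is odd (for instance, linear), and $S(t)x$ converges weakly as $t\to\infty$;*

(c) *$x$ is a norm limit of points at which the semigroup is mean regular.*

*Proof.* (a) Fix $s$ and put $d(t)=S(t+s)x-S(t)x$. For $h\ge s$, polarization gives
$$\lim_{t\to\infty}\langle d(t+h),d(t)\rangle=\tfrac12\big(\delta_x(h+s)^2+\delta_x(h-s)^2\big)-\delta_x(h)^2,$$
which tends to $0$ as $h\to\infty$. Therefore $\lim_h\lim_t\|\frac1K\sum_{j=1}^Kd(t+jh)\|^2=\delta_x(s)^2/K$.

(b) We use Baillon's argument for odd maps [16]. Let $S(t)x\rightharpoonup q$. Since $S(t)0=0$, the limits $\rho=\lim_t\|S(t)x\|$ and $c(h)=\lim_t\langle S(t+h)x,S(t)x\rangle$ exist. By oddness and Lemma 2.5(a),
$$2\rho^2\pm2c(h)\le\|S(a+h)x\pm S(a)x\|^2\qquad(a\ge0).$$
Letting $h\to\infty$ and then $a\to\infty$ gives $\limsup_h(\pm c(h))\le\pm\|q\|^2$. So $\delta_x(h)^2=2\rho^2-2c(h)$ converges, and (a) applies.

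(c) Replacing $x$ by $x'$ changes the norm in (2.2) by at most $2M\|x-x'\|$. $\square$

**Lemma 2.7** (Osilike and Isiogugu [17]). *If $T:H\to H$ is $\lambda$-strictly pseudo-nonspreading, then $I-T$ is demiclosed at zero.*

**Lemma 2.8** (Tan and Xu [18]; Xu [19]). *Let $d_n\ge0$.*

(a) *If $d_{n+1}\le(1+\varepsilon_n)d_n$ with $\varepsilon_n\ge0$ and $\sum\varepsilon_n<\infty$, then $\lim d_n$ exists.*

(b) *If $d_{n+1}\le(1-\alpha_n)d_n+\alpha_nb_n$ with $\alpha_n\in[0,1]$, $\sum\alpha_n=\infty$ and $\limsup b_n\le0$, then $d_n\to0$.*

**Lemma 2.9** (Minty [20]). *Let $\mathcal G\subset H\times H$ be monotone, that is, $\langle x-x',y-y'\rangle\ge0$ for all $(x,y),(x',y')\in\mathcal G$. Then there is a firmly nonexpansive $T:H\to H$ with $T(x+y)=x$ for all $(x,y)\in\mathcal G$, namely the resolvent of a maximal monotone extension of $\mathcal G$.*

## 3 Main Result

We begin with the demiclosedness principle. Its proof uses an ultrapower, a standard device in fixed point theory [21]. Step 2 adapts the argument behind Baillon's ergodic theorem [22], and the map $W$ of Step 3 is modelled on the wave operators of scattering theory.

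**Theorem 3.1.** *Let $\mathcal S$ be a mean regular asymptotically nonexpansive semigroup on $H$ with $F(\mathcal S)\ne\emptyset$. If $y_n\rightharpoonup z$, $\inf h_n>0$ and $\|S(h_n)y_n-y_n\|\to0$, then $z\in F(\mathcal S)$.*

*Proof.* By Lemma 2.5(d) we may assume that $h_n\to\infty$. Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. Let $\widetilde H$ be the Hilbert space of classes $[w_n]$ of bounded sequences in $H$, with inner product $\langle[w_n],[w_n']\rangle=\lim_{\mathcal U}\langle w_n,w_n'\rangle$. Identify $H$ with the constant sequences. The orthogonal projection $\Pi:\widetilde H\to H$ sends $[w_n]$ to the weak limit of $w_n$ along $\mathcal U$.

**Step 1.** *The sequence $\{y_n\}$ generates a two-sided isometric orbit in $\widetilde H$.*

For $a\in\mathbb R$ put
$$\xi(a)=[S(h_n+a)y_n].$$
The terms are defined for all large $n$, and they are bounded because $F(\mathcal S)\neq\emptyset$. We have $\xi(0)=[y_n]$, so $\Pi\xi(0)=z$. By the definition of $\xi$,
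$$\|S(t)x-\xi(a+t)\|\le L(t)\|x-\xi(a)\|\qquad(x\in H,\ t\ge0,\ a\in\mathbb R). \tag{3.1}$$

Since every $S(t)$ is $M$-Lipschitz, we may replace $y_n$ by $S(h_n)y_n$ in the definition of $\xi$. This gives
$$\xi(a+s)=[S(h_n+s)S(h_n+a)y_n]\qquad(a,s\in\mathbb R).$$
As $L(h_n+s)\to1$, it follows for all real $a,b,s$ and all $q\in F(\mathcal S)$ that
$$\|\xi(a+s)-\xi(b+s)\|\le\|\xi(a)-\xi(b)\|,\qquad\|\xi(a+s)-q\|\le\|\xi(a)-q\|.$$
Because $s$ may have either sign, both are equalities.

Thus $\rho_q=\|\xi(a)-q\|$ does not depend on $a$, and $\langle\xi(a)-q,\xi(b)-q\rangle$ depends only on $a-b$. Consequently the closed span $\mathcal H_q$ of the vectors $\xi(a)-q$ carries a group of linear isometries $U_q(s)$, $s\in\mathbb R$, with
$$U_q(s)(\xi(a)-q)=\xi(a+s)-q.$$

Let $\mathcal C$ be the closed convex hull of $\{\xi(a):a\in\mathbb R\}$. For $w\in\mathcal C$ put $\Phi_sw=q+U_q(s)(w-q)$. This is a continuous affine map of $\mathcal C$ onto itself that sends $\xi(a)$ to $\xi(a+s)$. Hence it does not depend on $q$. For $x\in H$, $t\ge0$, $q\in F(\mathcal S)$ and $w\in\mathcal C$ we have
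$$\|S(t)x-q\|^2-2\langle S(t)x-q,\Phi_tw-q\rangle+\rho_q^2\le L(t)^2\big(\|x-q\|^2-2\langle x-q,w-q\rangle+\rho_q^2\big). \tag{3.2}$$
Indeed, for $w=\xi(a)$ this is the square of (3.1), and both sides are continuous and affine in $w$.

**Step 2.** *There is $c\in\mathcal C$, fixed by every $\Phi_s$, such that $p:=\Pi c\in F(\mathcal S)$.*

Fix $q\in F(\mathcal S)$ and let $c$ be the point of $\mathcal C$ nearest to $q$. Each $\Phi_s$ preserves the distance to $q$, so $\Phi_sc=c$. Put $\kappa=\rho_q^2-\|p-q\|^2$. For every $x\in H$,
$$\|x-q\|^2-2\langle x-q,c-q\rangle+\rho_q^2=\|x-p\|^2+\kappa.$$
So (3.2) with $x=p$ and $w=c$ reads $\|S(t)p-p\|^2\le(L(t)^2-1)\kappa$. By Lemma 2.5(b), $p\in F(\mathcal S)$.

We shall prove that $z=p$. Translating the origin, we may assume that $p=0$. From now on take $q=0$, and write $\mathcal H=\mathcal H_0$ and $U=U_0$. Then
$$\mathcal C\subset\mathcal H,\qquad U(s)c=c,\qquad\Pi c=0.$$

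**Step 3.** *Every orbit of $\mathcal S$ is mapped to an orbit of $U$.*

Let $x\in H$. By (3.1) and Lemma 2.5(a), both $\|S(t)x-\xi(a+t)\|$ and $\|S(t)x\|$ converge as $t\to\infty$. Since $\|\xi(a+t)\|$ is constant, $\langle S(t)x,U(t)\zeta\rangle$ converges for $\zeta=\xi(a)$. By linearity and density it converges for all $\zeta\in\mathcal H$. Define $Wx\in\mathcal H$ by
$$\langle Wx,\zeta\rangle=\lim_{t\to\infty}\langle S(t)x,U(t)\zeta\rangle\qquad(\zeta\in\mathcal H).$$
The map $W$ need not be linear. Its definition gives, for $s\ge0$ and for finite linear combinations,
$$W(S(s)x)=U(s)Wx,\qquad\Big\|\sum_ia_iWx_i\Big\|\le\limsup_{t\to\infty}\Big\|\sum_ia_iS(t)x_i\Big\|. \tag{3.3}$$
In particular $\|Wx\|\le\|x\|$. Also $\langle Wx,c\rangle=0$, because $U(t)c=c$ is orthogonal to $H$.

In (3.2) with $q=0$, drop the term $\|S(t)x\|^2$ and let $t\to\infty$. This yields
$$2\langle x,w\rangle-\|x\|^2\le2\langle Wx,w\rangle=2\langle Wx,w-c\rangle\qquad(x\in H,\ w\in\mathcal C). \tag{3.4}$$

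**Step 4.** *Mean regularity controls $\Pi$ on $\mathcal C$.*

Put
$$\Sigma_{K,h}=\frac1K\sum_{j=1}^KU(jh),\qquad\mathcal N=\Big\{\zeta\in\mathcal H:\lim_{K\to\infty}\limsup_{h\to\infty}\|\Sigma_{K,h}\zeta\|=0\Big\}.$$
The operators $\Sigma_{K,h}$ have norm at most one and commute with $U$. So $\mathcal N$ is a closed subspace invariant under all $U(s)$, $s\in\mathbb R$. The orthogonal projection $P$ of $\mathcal H$ onto $\mathcal N$ therefore commutes with $U$.

Let $x\in H$ and $s>0$. By (3.3),
$$\|\Sigma_{K,h}(U(s)-I)Wx\|\le\limsup_{t\to\infty}\Big\|\frac1K\sum_{j=1}^K\big(S(t+jh+s)x-S(t+jh)x\big)\Big\|.$$
Hence (2.2) gives $(U(s)-I)Wx\in\mathcal N$. It follows that $\zeta=(I-P)Wx$ is fixed by the group $U$. Then $\langle\zeta,\xi(a)\rangle$ is independent of $a$, so $\langle\zeta,w-c\rangle=0$ for all $w\in\mathcal C$. Therefore
$$\langle Wx,w-c\rangle=\langle PWx,w-c\rangle\le\|x\|\,\|P(w-c)\|.$$
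Inserting this in (3.4) with $x=\Pi w$, we obtain
$$\|\Pi w\|\le2\|P(w-c)\|\qquad(w\in\mathcal C). \tag{3.5}$$

**Step 5.** *We show that $z=0$.*

We use the times $h_m$ a second time, now to average the orbit $\xi$. Put
$$w_{K,m}=\frac1K\sum_{j=1}^K\xi(jh_m)\in\mathcal C.$$
Then $P(w_{K,m}-c)=\Sigma_{K,h_m}P(\xi(0)-c)$, and $P(\xi(0)-c)\in\mathcal N$. By (3.5),
$$\lim_{K\to\infty}\limsup_{m\to\infty}\|\Pi w_{K,m}\|=0. \tag{3.6}$$

On the other hand, fix $j$ and apply (3.1) to the point $x=y_m\in H$, with $a=0$ and $t=jh_m$. With Lemma 2.5(d) this gives
$$\|y_m-\xi(jh_m)\|\le jM\|S(h_m)y_m-y_m\|+L(jh_m)\|y_m-\xi(0)\|=\|y_m-\xi(0)\|+o(1)$$
as $m\to\infty$. Square this inequality and use $\|\xi(jh_m)\|=\|\xi(0)\|$. The result is
$$\langle y_m,\xi(jh_m)\rangle\ge\langle y_m,\xi(0)\rangle-o(1)=\langle y_m,z\rangle-o(1)=\|z\|^2-o(1).$$
Averaging over $j=1,\dots,K$, we find for every $K$ that
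$$\|z\|^2\le\liminf_{m\to\infty}\langle y_m,\Pi w_{K,m}\rangle\le\sup_m\|y_m\|\cdot\limsup_{m\to\infty}\|\Pi w_{K,m}\|.$$
By (3.6), $z=0=p\in F(\mathcal S)$. $\square$

**Theorem 3.2.** *Let $A:H_1\to H_2$ be a nonzero bounded linear map. Let $\mathcal S$ be a mean regular asymptotically nonexpansive semigroup on $H_1$. Let $T:H_2\to H_2$ be $\lambda$-demicontractive with $I-T$ demiclosed at zero, and suppose that $\mathcal D=\{p\in F(\mathcal S):Ap\in F(T)\}\ne\emptyset$. For $\beta\in(0,1)$ and $x_1\in H_1$, define*
$$\begin{cases}r_n=(I-T)Ax_n,\\ u_n=x_n-\gamma_nA^*r_n,\\ x_{n+1}=(1-\beta)u_n+\beta S(t_n)u_n,\end{cases} \tag{3.7}$$
*where*

$(C_1)$ $\inf t_n>0$;

$(C_2)$ $\sum(L(t_n)^2-1)<\infty$;

$(C_3)$ *$\inf\gamma_n>0$, and $\gamma_n\|A^*r_n\|^2\le\theta\|r_n\|^2$ for all $n$ and some $\theta\in(0,1-\lambda)$.*

(A) *The sequence $\{x_n\}$ converges weakly to a point of $\mathcal D$.*

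(B) *If in addition $\mathcal S$ is semi-compact at infinity, the convergence is strong.*

*Proof.* Write
$$\varepsilon_n=L(t_n)^2-1,\qquad v_n=(1-\beta)u_n+\beta S(t_n)u_n,\qquad E_n=\gamma_n\|r_n\|^2+\|S(t_n)u_n-u_n\|^2.$$

**Step 1.** *A one-step estimate.* Let $p\in\mathcal D$. By (2.1) and $(C_3)$,
$$\begin{aligned}\|u_n-p\|^2&=\|x_n-p\|^2-2\gamma_n\langle r_n,Ax_n-Ap\rangle+\gamma_n^2\|A^*r_n\|^2\\&\le\|x_n-p\|^2-(1-\lambda-\theta)\gamma_n\|r_n\|^2.\end{aligned}$$
Moreover,
$$\begin{aligned}\|v_n-p\|^2&=(1-\beta)\|u_n-p\|^2+\beta\|S(t_n)u_n-p\|^2-\beta(1-\beta)\|S(t_n)u_n-u_n\|^2\\&\le(1+\varepsilon_n)\|u_n-p\|^2-\beta(1-\beta)\|S(t_n)u_n-u_n\|^2.\end{aligned}$$
With $c_0=\min\{1-\lambda-\theta,\beta(1-\beta)\}$, these combine to give
$$\|v_n-p\|^2\le(1+\varepsilon_n)\|x_n-p\|^2-c_0E_n. \tag{3.8}$$

**Step 2.** *If $E_{n_j}\to0$ and $x_{n_j}\rightharpoonup z$, then $v_{n_j}-x_{n_j}\to0$ and $z\in\mathcal D$.*

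By $(C_3)$ we have $\|u_n-x_n\|^2\le\theta E_n$, and clearly $\|v_n-u_n\|^2\le E_n$. This proves the first assertion and shows that $u_{n_j}\rightharpoonup z$. Theorem 3.1 and $(C_1)$ give $z\in F(\mathcal S)$. Since $\inf\gamma_n>0$, we also have $r_{n_j}\to0$. As $Ax_{n_j}\rightharpoonup Az$, demiclosedness gives $Az\in F(T)$.

**Step 3.** *Weak convergence.* Here $x_{n+1}=v_n$. By (3.8), $(C_2)$ and Lemma 2.8(a), $\lim\|x_n-p\|$ exists for every $p\in\mathcal D$. So $\{x_n\}$ is bounded, and (3.8) gives $E_n\to0$. By Step 2, all weak cluster points lie in $\mathcal D$.

If $z$ and $z'$ are two of them, then $\|x_n-z\|^2-\|x_n-z'\|^2$ converges, and hence so does $\langle x_n,z-z'\rangle$. Thus $\langle z,z-z'\rangle=\langle z',z-z'\rangle$, so $z=z'$. This proves (A).

**Step 4.** *Strong convergence.* Under the hypothesis of (B), Lemma 2.5(d) shows that $\{u_n\}$ has a norm convergent subsequence. Since $u_n-x_n\to0$, a subsequence of $\{x_n\}$ converges in norm to the weak limit $z$. As $\lim\|x_n-z\|$ exists, $x_n\to z$. $\square$

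**Corollary 3.3.** *Let $A\neq0$ be bounded and linear. Let $\mathcal S$ be an asymptotically nonexpansive semigroup on $H_1$ that is asymptotically regular at each point, or that consists of odd maps and has weakly convergent orbits. Let $T:H_2\to H_2$ be $\lambda$-strictly pseudo-nonspreading, and let $\mathcal D\ne\emptyset$. If $\beta\in(0,1)$, $0<\gamma<(1-\lambda)/\|A\|^2$, and $(C_1)$ and $(C_2)$ hold, then the sequence (1.3) converges weakly to a point of $\mathcal D$.*

*Proof.* By Lemma 2.6, $\mathcal S$ is mean regular. Taking $y\in F(T)$ in Definition 2.1(i) shows that $T$ is $\lambda$-demicontractive, and Lemma 2.7 gives demiclosedness. Condition $(C_3)$ holds with $\theta=\gamma\|A\|^2$. $\square$

**Remark 3.4.** By this proof and the observations after Definition 2.3, Theorem 3.2 contains both assertions of Theorem 1.1. The norm of $A$ need not be known. Following [15], one may take $\gamma_n=\theta\|r_n\|^2/\|A^*r_n\|^2$ when $A^*r_n\ne0$, and $\gamma_n=1$ otherwise. Then $\gamma_n\ge\min\{1,\theta/\|A\|^2\}$, so $(C_3)$ holds.

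### 3.1 Algorithm without Semi-compactness or Summability

Combining Theorem 3.1 with Halpern's anchoring [23] gives strong convergence.

**Theorem 3.5.** *Let $A,\mathcal S,T,\mathcal D,\beta$ be as in Theorem 3.2. Given $a,x_1\in H_1$, define $r_n$ and $u_n$ as in (3.7), and put*
$$x_{n+1}=\alpha_na+(1-\alpha_n)\big((1-\beta)u_n+\beta S(t_n)u_n\big). \tag{3.9}$$
*Assume $(C_1)$, $(C_3)$ and*
$$\alpha_n\in(0,1),\qquad\alpha_n\to0,\qquad\sum\alpha_n=\infty,\qquad L(t_n)^2-1=o(\alpha_n).$$
*Then $\{x_n\}$ converges strongly to the point $P_{\mathcal D}a$ of $\mathcal D$ nearest to $a$.*

Every positive sequence $t_n\to\infty$ admits such weights, for example $\alpha_n=\min\{\frac12,\frac1n+\sqrt{L(t_n)^2-1}\}$.

*Proof.* The set $\mathcal D$ is closed and convex, so $q=P_{\mathcal D}a$ is defined. Keep the notation of the proof of Theorem 3.2. Steps 1 and 2 of that proof use neither $(C_2)$ nor the formula for $x_{n+1}$, so they remain valid.

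**Step 1.** *Boundedness.* For large $n$ we have $(1-\alpha_n)(1+\varepsilon_n)\le1-\alpha_n/2$. Then (3.8) gives
$$\|x_{n+1}-q\|\le\alpha_n\|a-q\|+(1-\alpha_n/2)\|x_n-q\|\le\max\{2\|a-q\|,\|x_n-q\|\}.$$

**Step 2.** *Convergence.* Put $d_n=\|x_n-q\|^2$. From $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$ and (3.8) we get $d_{n+1}\le(1-\alpha_n)d_n+\alpha_nb_n$, where
$$b_n=2\langle a-q,x_{n+1}-q\rangle+\frac{\varepsilon_n}{\alpha_n}d_n-c_0\frac{1-\alpha_n}{\alpha_n}E_n.$$
Suppose that $b_{n_j}\ge\eta>0$ along a subsequence. The first two terms of $b_n$ are bounded, so $E_{n_j}=O(\alpha_{n_j})\to0$. We may assume that $x_{n_j}\rightharpoonup z$. By Step 2 of the proof of Theorem 3.2, $z\in\mathcal D$ and $x_{n_j+1}\rightharpoonup z$. Hence
$$\limsup_jb_{n_j}\le2\langle a-q,z-q\rangle\le0,$$
a contradiction. Thus $\limsup b_n\le0$, and Lemma 2.8(b) gives $d_n\to0$. $\square$

## 4 Necessity of Mean Regularity

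In case (ii) below we construct a firmly nonexpansive map whose iterates follow a slowly traversed curve. This idea goes back to Genel and Lindenstrauss [24] and Hundal [25]. Bauschke and Tung [26] implement it with translates of a single function in $L^2(\mathbb R)$, as we do. The additional task here is to make the curve consist of points that are almost fixed by suitable maps $S(t)$.

**Theorem 4.1.** *Let $\mathcal S$ be an asymptotically nonexpansive semigroup on $H$, with $F(\mathcal S)\ne\emptyset$, that is not mean regular. Assume that*

(i) *every orbit of $\mathcal S$ is relatively compact, or*

(ii) *every $S(t)$ is linear and $\dim F(\mathcal S)=\infty$.*

*Let $H_1=H_2=H$, $A=I$ and $\beta,\gamma\in(0,1)$. Then there are a firmly nonexpansive $T$ with $\mathcal D\neq\emptyset$, positive times $t_n\to\infty$ satisfying $(C_2)$, and a point $x_1$, such that no weak cluster point of the sequence (1.3) lies in $F(\mathcal S)$.*

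*Proof in case (i).* Let $x$ be a point at which $\mathcal S$ is not mean regular. Choose increasing $a_n$ with $h_n=a_{n+1}-a_n\to\infty$ such that $S(a_n)x$ converges to some $z$. Then $z\notin F(\mathcal S)$. Otherwise Lemma 2.5(a) would give $S(t)x\to z$, and $\mathcal S$ would be asymptotically regular at $x$. Also
$$\|S(h_n)z-z\|\le M\|z-S(a_n)x\|+\|S(a_{n+1})x-z\|\to0.$$

Let $\rho=\operatorname{dist}(z,F(\mathcal S))>0$. Choose a subsequence $\{t_n\}$ of $\{h_n\}$ with $\prod L(t_n)\le2$ and $\sum\|S(t_n)z-z\|\le\rho/4$. Take $T=I$ and $x_1=z$. Then
$$\|x_{n+1}-z\|\le L(t_n)\|x_n-z\|+\|S(t_n)z-z\|.$$
So $\{x_n\}$ and its weak cluster points lie in the closed ball of radius $\rho/2$ about $z$, which misses $F(\mathcal S)$.

*Proof in case (ii).* Put $X=F(\mathcal S)^\perp$. For $q\in F(\mathcal S)$,
$$\|S(t)^*q-q\|^2=\|S(t)^*q\|^2-\|q\|^2\le(L(t)^2-1)\|q\|^2.$$
Lemma 2.5(b), applied to the adjoint semigroup, gives $S(t)^*q=q$ for all $t$. Hence $X$ is invariant under $\mathcal S$ and contains every vector $S(s)x-x$. Below, $C$ denotes constants that are independent of $k$, $n$ and the parameter $\sigma$ of Step 4.

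**Step 1.** *Operators whose ranges are almost fixed.*

Suppose that (2.2) fails for $x$ and $s$, and put $y=S(s)x-x\in X$. Recall that $\limsup_t\|S(t)w\|\le\|w\|$ for every $w$. So there are $\epsilon>0$, integers $K_n\to\infty$ and positive times $h_n\to\infty$ such that $L(h_n)\le1+1/K_n$ and
$$\|G_ny\|\ge\epsilon,\qquad\text{where }G_n=\frac1{K_n}\sum_{j=1}^{K_n}S(jh_n).$$
On $X$ define
$$N_n=S(h_n)/L(h_n),\qquad R_n=\big(I+\sqrt{K_n}\,(I-N_n)\big)^{-1}.$$
Since $\|N_n\|\le1$, the operator $R_n$ is the resolvent of a bounded monotone linear operator. Thus $\langle R_nw,w\rangle\ge\|R_nw\|^2$, $\|R_n\|\le1$ and $\|I-R_n\|\le1$. The $R_n$ commute with one another. We have
$$I-R_n=\sqrt{K_n}\,(I-N_n)R_n,\qquad\|S(h_n)-N_n\|\le\frac1{K_n},\qquad\|G_n(I-S(h_n))\|\le\frac{2M}{K_n}.$$
These relations give
$$\|(I-S(h_n))R_n\|\le\frac2{\sqrt{K_n}},\qquad\|G_n(I-R_n)\|\le\frac{3M}{\sqrt{K_n}}. \tag{4.1}$$
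The second bound implies $\liminf\|R_ny\|\ge\epsilon/M$.

Let $B$ be the limit of $R_n$ in the weak operator topology along a free ultrafilter $\mathcal U$. Then $\langle Bw,w\rangle\ge0$ for all $w\in X$, and $\langle By,y\rangle>0$. Put $z=B^2y\in X$. If $z$ were zero, then
$$0\le\langle B(y+\tau By),y+\tau By\rangle=\langle By,y\rangle+\tau\|By\|^2$$
for all real $\tau$. This is impossible because $By\ne0$. Hence $z\ne0$.

**Step 2.** *A chain of almost fixed vectors.*

Let $\eta_k=e^{-2k}$. We choose $n_1<n_2<\cdots$ inductively, with the notation
$$Q_k=R_{n_k},\quad\tau_k=h_{n_k},\quad d_k=Q_kQ_{k+1}y-z,\quad Z_k=\{z\}\cup\{d_l:1\le l\le k-2\}.$$
The set $Z_k$ is determined by $n_1,\dots,n_{k-1}$. We require of $n_k$ that
$$L(\tau_k)\le1+\eta_k,\qquad\|(I-S(\tau_k))Q_k\|\le\eta_k,$$
$$|\langle(Q_k-B)By,w\rangle|\le\eta_k\quad(w\in Z_k),\qquad|\langle(Q_k-B)y,Q_{k-1}^*w\rangle|\le\eta_k\quad(w\in Z_{k-1}),$$
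where the last condition is omitted for $k=1$. By Step 1, each of these finitely many conditions holds on a set of indices belonging to $\mathcal U$. So the choice is possible.

Since $d_k=Q_k(Q_{k+1}-B)y+(Q_k-B)By$, we obtain
$$|\langle d_k,z\rangle|\le2\eta_k,\qquad|\langle d_k,d_l\rangle|\le2\eta_k\quad(l\le k-2).$$
The $d_k$ are bounded, so their Gram matrix has bounded absolute row sums. Therefore $\|\sum a_kd_k\|^2\le C\sum a_k^2$.

Let $w_k\in X$ be the component of $d_k$ orthogonal to $z$. Then $\|w_k-d_k\|\le C\eta_k$. By commutativity, both $z+d_k$ and $z+d_{k+1}$ are images under $Q_{k+1}$ of vectors of norm at most $\|y\|$. Consequently
$$\Big\|\sum a_kw_k\Big\|^2\le C\sum a_k^2,\qquad\|(I-S(\tau_{k+1}))(z+w_l)\|\le C\eta_k\quad(l=k,k+1). \tag{4.2}$$

**Step 3.** *Construction of $T$.*

By (4.2), the formula
$$\Gamma f=\sum_{k\ge1}\Big(\int_{k-1/2}^{k+1/2}f\Big)w_k$$
defines a bounded linear map $\Gamma:L^2(\mathbb R)\to X$. Since $\dim F(\mathcal S)=\infty$, there is a linear isometry $\iota:L^2(\mathbb R)\to F(\mathcal S)$. Put
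$$J=\Gamma+\iota\big(\|\Gamma\|^2I-\Gamma^*\Gamma\big)^{1/2}.$$
Then $\|Jf\|=\|\Gamma\|\,\|f\|$ and $Jf\perp z$ for all $f$.

Choose a smooth even function $g\ge0$ that is supported in $(-\frac12,\frac12)$, is nonincreasing on $[0,\infty)$, and has integral $1$. Put $g_s=g(\cdot-s)$. The superlevel sets of $g$ are symmetric intervals. Writing $g$ as an integral of their indicators shows that $\langle g_s,g_{s'}\rangle$ is a nonincreasing function of $|s-s'|$. Define
$$V(s)=z+Jg_s.$$
This curve is smooth with bounded first and second derivatives. It has constant norm and satisfies $\langle V(s),z\rangle=\|z\|^2$. The distance $\|V(s)-V(s')\|$ is a nondecreasing function of $|s-s'|$.

For $k\ge1$ and $s\in[k,k+1]$, the component of $V(s)$ in $X$ is
$$\psi(s)(z+w_k)+(1-\psi(s))(z+w_{k+1}),\qquad\psi(s)=\int_{k-1/2}^{k+1/2}g_s.$$
Here $0\le\psi\le1$ and $|\psi'|\le\|g'\|_{L^1}$. So (4.2) gives
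$$\|(I-S(\tau_{k+1}))V(s)\|+\|(I-S(\tau_{k+1}))V'(s)\|\le C\eta_k\qquad(k\le s\le k+1). \tag{4.3}$$

Let $v(t)=V(\log t)$ for $t\ge e$. Then $\|v''(t)\|\le Ct^{-2}$ and $\|v(t)\|$ is constant. For each $h>0$, the function $t\mapsto\|v(t+h)-v(t)\|$ is nonincreasing. Differentiating the squared norms, we get
$$\langle v(t),v'(t)\rangle=0,\qquad\langle v(t+h)-v(t),v'(t+h)-v'(t)\rangle\le0.$$
Thus $\{(v(t),-v'(t)):t\ge e\}\cup\{(0,0)\}$ is monotone. Lemma 2.9 provides a firmly nonexpansive $T$ with
$$T0=0,\qquad T\big(v(t)-v'(t)\big)=v(t)\quad(t\ge e).$$
In particular $0\in\mathcal D$.

**Step 4.** *The iterates follow the curve.*

Let $\sigma\ge e$ and $\sigma_n=\sigma+n\gamma$. Put $t_n=\tau_{k+1}$ with $k=\lfloor\log\sigma_n\rfloor$. Then $t_n\to\infty$ and $L(t_n)-1\le\eta_k\le e^2\sigma_n^{-2}$, so $(C_2)$ holds. Define
$$\tilde x_n=v(\sigma_n)-v'(\sigma_n),\qquad\tilde u_n=(1-\gamma)\tilde x_n+\gamma T\tilde x_n=v(\sigma_n)-(1-\gamma)v'(\sigma_n).$$
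We have
$$\tilde x_{n+1}-\tilde u_n=\big[v(\sigma_n+\gamma)-v(\sigma_n)-\gamma v'(\sigma_n)\big]-\big[v'(\sigma_n+\gamma)-v'(\sigma_n)\big],$$
so $\|\tilde x_{n+1}-\tilde u_n\|\le C\sigma_n^{-2}$. By (4.3), also $\|S(t_n)\tilde u_n-\tilde u_n\|\le C\sigma_n^{-2}$.

Run (1.3) from $x_1=\tilde x_1$. Since $(1-\gamma)I+\gamma T$ is nonexpansive,
$$\|x_{n+1}-\tilde x_{n+1}\|\le(1+C\sigma_n^{-2})\|x_n-\tilde x_n\|+C\sigma_n^{-2}.$$
As $\sum_{n\geq1}\sigma_n^{-2}\le1/(\gamma\sigma)$, it follows that $\|x_n-\tilde x_n\|\le e^{C/(\gamma\sigma)}-1$ for all $n$. Choose $\sigma$ so large that this bound is at most $\|z\|/2$. Because $\langle\tilde x_n,z\rangle=\|z\|^2$, we obtain
$$\langle x_n,z\rangle\ge\tfrac12\|z\|^2>0\qquad\text{for all }n.$$
Since $z\perp F(\mathcal S)$, no weak cluster point of $\{x_n\}$ belongs to $F(\mathcal S)$. $\square$

**Corollary 4.2.** *Let $\mathcal S$ be an asymptotically nonexpansive semigroup on $H_1$ with $F(\mathcal S)\neq\emptyset$ that satisfies (i) or (ii) of Theorem 4.1. The sequence (1.3) converges weakly to a point of $\mathcal D$ for all $H_2,A,T,\beta,\gamma,\{t_n\},x_1$ allowed in Theorem 1.1 if and only if $\mathcal S$ is mean regular.*

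*Proof.* Sufficiency follows from Theorem 3.2 and Lemma 2.7. For necessity, apply Theorem 4.1 with $\gamma<1/M$. The data it produces are allowed in Theorem 1.1 with $\lambda=0$. $\square$

**Remark 4.3.** Any linear asymptotically nonexpansive semigroup satisfies (ii) after taking its direct sum with the identity on $\ell^2$. This operation does not affect mean regularity.

In finite dimensions, mean regularity is equivalent to uniform asymptotic regularity when $F(\mathcal S)\neq\emptyset$. Indeed, if $\mathcal S$ is mean regular, Theorem 3.1 shows that the point $z$ constructed as in case (i) from any $x$ is fixed. So every orbit converges, and the common Lipschitz bound makes the convergence uniform on bounded sets. The weakening of the regularity hypothesis is therefore an infinite dimensional gain.

## 5 Application and Example

Let $\mathcal B$ be maximal monotone on $H_2$. Let $G:H_2\to H_2$ be $\nu$-inverse strongly monotone for some $\nu>0$, that is, $\langle Gx-Gy,x-y\rangle\ge\nu\|Gx-Gy\|^2$. Consider the split inclusion problem
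$$\text{find }p\in F(\mathcal S)\quad\text{with}\quad0\in(G+\mathcal B)(Ap). \tag{5.1}$$

**Theorem 5.1.** *Let $A\neq0$ be bounded and linear, let $\mathcal S$ be a mean regular asymptotically nonexpansive semigroup on $H_1$, and suppose that (5.1) is solvable. Put $T=(I+\mu\mathcal B)^{-1}(I-\mu G)$ with $0<\mu\le2\nu$, and take $\lambda=0$. Under the parameter conditions of Theorem 3.2, the sequence (3.7) converges weakly to a solution of (5.1). Under those of Theorem 3.5, the sequence (3.9) converges strongly to the solution nearest to $a$.*

*Proof.* Both factors of $T$ are nonexpansive, and $F(T)=(G+\mathcal B)^{-1}(0)$. Thus $T$ is $0$-demicontractive. By Browder's demiclosedness principle for nonexpansive maps, $I-T$ is demiclosed at zero. Apply Theorems 3.2 and 3.5. $\square$

Example 2.4 already lies outside the scope of Theorem 1.1. The next semigroup is nonlinear, is not nonexpansive, and is not even pointwise asymptotically regular.

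**Example 5.2.** Let $m(\omega)=2$ for $\omega\le0$ and $m(\omega)=1+\dfrac{\sin^2\sqrt\omega}{1+\omega}$ for $\omega>0$. Write $f^\pm$ for the positive and negative parts of $f\in L^2(\mathbb R)$, and define
$$(S(t)f)(\omega)=\frac{m(\omega)}{m(\omega-t)}\big(e^{-t}f^+(\omega-t)-f^-(\omega-t)\big).$$
This is a semigroup fixing $0$. The best Lipschitz constant of $S(t)$ is the essential supremum of $m(\omega+t)/m(\omega)$. That ratio is at most $1$ for $\omega\le0$ and at most $1+\frac1{1+t}$ for $\omega>0$. For $t>0$ it exceeds $1$ near $\omega=(k\pi)^2$ when $k$ is large. So $\mathcal S$ is asymptotically nonexpansive with $L(t)=1+\frac1{1+t}$, and no $S(t)$ with $t>0$ is nonexpansive.

If $f$ has compact support and $h$ is large, then $S(t+h)f$ and $S(t)f$ have disjoint supports for all $t$. Hence $\delta_f(h)=\sqrt2\lim_t\|S(t)f\|$ for all large $h$. By Lemma 2.6(a) and (c), $\mathcal S$ is mean regular. Since $\|S(t)f\|\ge\frac12\|f^-\|$, it is not asymptotically regular at any such $f$ with $f^-\ne0$.

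Theorem 3.2 applies to this semigroup with $t_n=n^2$. Theorem 3.5 applies with $t_n=n$ and $\alpha_n=(n+1)^{-1/2}$. Finite direct sums preserve mean regularity, so examples with larger fixed point sets follow at once.

**Conclusion.** For the weak convergence of algorithm (1.3), uniform asymptotic regularity can be replaced by mean regularity of the individual orbits, and in particular by pointwise asymptotic regularity. Under the same hypothesis, a suitably weighted anchor gives strong convergence without semi-compactness or summability. Mean regularity is the exact condition for the two classes of semigroups in Theorem 4.1. We do not claim that it is necessary outside those classes. We also do not know whether weak convergence of all orbits suffices when the maps are not odd.
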